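# The limits of oracle equivalence and tail adaptation for change-point detection in partially linear models

Claude

*Autonomous unpublished manuscript*

**Abstract** A recent CUSUM theory for partially linear models treats a nuisance function as known once it is estimated with error $r_n=o(n^{-1/4})$. We ask when any test can match the best oracle that knows the nuisance. In our setting one of $d$ independent $\pm1$ covariates is active, and $\log d$ lies between a power of $n$ and $o(n)$. The nuisance is Hölder smooth with estimation rate $r_n$. The errors have a known symmetric density, satisfy moment conditions, and have a log-density of $L_2$-smoothness $\nu\in(1,2]$. We prove that the oracle's minimax testing risk is asymptotically attainable if and only if
$$\min\big\{r_n^{2\nu-2}\sqrt{\log d},\ \sqrt n\,r_n^2\,(\log d/n)^{\nu-3/2}\big\}\to0 .$$
The $n^{-1/4}$ condition is thus neither necessary nor sufficient. For one continuously differentiable error density, with $r_n=n^{-2/5}$ and $\log d\sim n^{1/8}$, the oracle risk tends to zero at a signal level where every feasible test is asymptotically powerless. We also study an unknown error law, ranging over a Hölder ball of symmetric perturbations of the Gaussian log-density. Adaptation is free when the score has smoothness above $1/2$, and impossible in a range of dimensions when it has smoothness below $1/2$.

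**Keywords** partially linear models, change-point detection, minimax lower bound, oracle equivalence, tail adaptation

**MSC(2020)** 62C20, 62G10, 62G20

## 1 Introduction

A partially linear model with a possible structural break takes the form
$$Y_i=\mathbf X_i^\top\boldsymbol\beta_i+\eta(\mathbf Z_i,U_i)+\varepsilon_i,\qquad i=1,\dots,n,\tag{1.1}$$
where $\boldsymbol\beta_i\in\mathbb R^d$ changes at most once and the nuisance $\eta$ does not change. Chen et al. [3] subtract a cross-fitted estimate of $\eta$ and apply the tail-adaptive CUSUM test of Liu et al. [13], which chooses among mixtures of least squares and quantile scores. Their main theorem asserts that the plug-in process is equivalent to its oracle version when the nuisance error satisfies $\sqrt n\,r_n^2\to0$, the usual condition of debiased machine learning [4].

That theorem compares two processes built from the same prescribed score. Its strongest natural improvement would be a test as powerful as the best oracle, who knows $\eta$ and uses the right score for the error law. This paper determines when such a test exists in a basic submodel of (1.1).

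For high-dimensional linear models, Cho and Li [5] find the minimax rate of change detection under Gaussian assumptions, and in [6] they give guarantees under heavy tails. Sharp constants for sparse signal detection in Gaussian regression appear in [11], and the risk on the boundary itself is studied in [10, 15]. These models contain no nonparametric nuisance.

In fixed dimension, Linton [12] and Golubev and Härdle [7] quantify the second-order effect of a smooth nuisance on the estimation of a linear coefficient. Adaptation to the error law is free to first order [2, 17]. We show that in high dimension second-order losses can separate certain detection from no detection, and that their size depends on the smoothness of the error score. A related sensitivity to small relative changes in information occurs in sample amplification [1].

Our results concern one active coordinate, independent $\pm1$ covariates, symmetric errors, and $n^{\kappa_0}\le\log d=o(n)$ for some $\kappa_0>0$. The full assumptions are in Section 3. There are three contributions.

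(1) **The price of the nuisance.** On an information scale, the oracle risk falls from one to zero in a window of width $\sqrt{\log d}$ around $\log d$. A Hölder nuisance moves this transition. We find the order of the shift, with a lower bound for all tests and a matching test.

(2) **The exact role of $n^{-1/4}$.** We obtain a necessary and sufficient condition for attaining the oracle risk. If the condition must hold throughout our range of dimensions, the critical nuisance rate is $n^{-1/4}$ for $\nu\ge3/2$ and $n^{-1/(4\nu-2)}$ for $\nu<3/2$. Complete failure occurs in an example that satisfies Assumptions A–F of [3].

(3) **The limit of tail adaptation.** A single scan over step-function scores attains our upper bound for Gaussian, logistic, Student and Laplace errors. Over Hölder classes of scores, free adaptation in all our dimensions has the smoothness threshold $1/2$.

Section 2 describes the model and the test. Section 3 states the results, Section 4 gives examples, and Section 5 concludes. The main proofs are in the appendices.

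**Notations:** We write $\Delta_xg(z)=g(z+x)-g(z)$, $a\wedge b=\min(a,b)$, and $H^2(p,q)=1-\int\sqrt{pq}$. The standard normal distribution function is $\Phi$. Positive constants $c,C$ do not depend on $n$ or $d$ and may change between lines. The relation $\asymp$ means equality up to such constants.

## 2 Methodology

### 2.1 Change-point model

Let $n$ be even and fix $q_0\in(0,1/2)$. We consider
$$Y_i=b_{A_i}X_{ij}+\gamma(U_i)+\varepsilon_i,\qquad A_i=1+\mathbb I\{i>l\}.\tag{2.1}$$
The parameter $\theta=(j,l,b_1,b_2)$ is unknown, with $j\le d$, $t=l/n\in[q_0,1-q_0]$ and $b_1,b_2\in[-1,1]$. The null hypothesis is that $\delta=b_2-b_1$ vanishes. The errors are i.i.d. with density $f=e^\ell$.

Put $(\pi_1,\pi_2)=(t,1-t)$, $f_k=f(\cdot-b_k)$ and $g=\pi_1f_1+\pi_2f_2$. We measure the size of a change by
$$S=nJ_t(\delta),\qquad J_t(\delta)=\pi_1\mathrm{KL}(f_1\|g)+\pi_2\mathrm{KL}(f_2\|g).$$
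As $\delta\to0$, we have $S\sim nI\,t(1-t)\delta^2/2$, where $I=\mathbb E\,\ell'(\varepsilon)^2$ is the Fisher information. For classes $\mathcal G$ of nuisances and $\mathcal F$ of densities, define
$$\mathcal R(\Gamma;\mathcal G,\mathcal F)=\inf_\phi\Big\{\sup_{\delta=0}\mathbb E\phi+\sup_{S\ge\Gamma}\mathbb E(1-\phi)\Big\}.$$
The infimum is over randomized tests, and both suprema also range over $\gamma\in\mathcal G$ and $f\in\mathcal F$.

Let $\mathcal H^\alpha$ be the unit ball of the Hölder space $C^\alpha[0,1]$, for a known $\alpha>0$. The *oracle* and *feasible* risks are
$$\mathcal R^{\rm or}(\Gamma)=\mathcal R(\Gamma;\{0\},\{f\}),\qquad\mathcal R^{\rm fe}(\Gamma)=\mathcal R(\Gamma;\mathcal H^\alpha,\{f\}).$$
Throughout, $D=\log d$ and $r_n=n^{-a}$ with $a=\alpha/(2\alpha+1)$.

### 2.2 Test statistic

Split the indices uniformly at random into two halves. Take an orthonormal basis $\{p_k\}$ of the piecewise polynomials of degree at most $\lfloor\alpha\rfloor$ on $K=\lceil n^{1/(2\alpha+1)}\rceil$ equal intervals. On each half, estimate the coefficients of $\gamma$ by averaging $Y_ip_k(U_i)$, and clip the resulting function to $[-1,1]$. Let $\widehat\gamma_i$ be the value at $U_i$ of the estimate from the half not containing $i$. Set $V_{ij}=X_{ij}(Y_i-\widehat\gamma_i)$.

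For $u\in\mathbb R$, define
$$\iota_1(u)=-\log(\pi_1+\pi_2e^u),\qquad\iota_2(u)=u+\iota_1(u),\qquad q_k(u)=\pi_ke^{\iota_k(u)}.$$
Then $q_1+q_2=1$. For a working log-density $\widetilde\ell$, which need not be normalized, let
$$T(\theta,\widetilde\ell)=\sum_{i=1}^n\iota_{A_i}\big(\widetilde\ell(V_{ij}-b_2)-\widetilde\ell(V_{ij}-b_1)\big).$$
This measures how well the residuals predict the labels "before" and "after". Classifier likelihood ratios of this kind are used in [14, 16].

Let $\Theta_n$ contain the parameters with $b_1,b_2\in n^{-1}\mathbb Z$. Given a finite set $\mathcal L$ of working log-densities, we reject when
$$\max_{\theta\in\Theta_n,\ \widetilde\ell\in\mathcal L}T(\theta,\widetilde\ell)>D+\log|\mathcal L|+5\log n.\tag{2.2}$$

If $f$ is known, take $\mathcal L=\{\ell\}$. Otherwise take the set $\mathcal L_n$ of functions $x\mapsto\int_0^x\psi$, where $\psi$ is a step function with at most $m=\lfloor\sqrt D/\log^2n\rfloor$ jumps, whose jump points and values lie in $n^{-1}\mathbb Z\cap[-n,n]$. These $\psi$ are composite quantile scores with freely chosen knots and weights. Note that $\log|\mathcal L_n|=O(m\log n)=o(\sqrt D)$.

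## 3 Theoretical properties

**Assumption A (Design and dimension).** The $X_{ij}$ are uniform on $\{-1,1\}$ and the $U_i$ are uniform on $[0,1]$. These variables and the errors are mutually independent. For some $\kappa_0>0$, $n^{\kappa_0}\le D=o(n)$.

**Assumption B (Errors).** The density $f$ is positive and symmetric, and $\mathbb E\varepsilon^2<\infty$. The function $\ell$ is locally Lipschitz, and its Lipschitz constant $G(z)$ on $[z-4,z+4]$ satisfies $\mathbb EG(\varepsilon)^3<\infty$.

**Assumption C (Smoothness index).** For some $\nu\in(1,2]$, the following hold with
$$\omega(x,y)=x^2|y|^{2\nu-2}\wedge y^2|x|^{2\nu-2}.$$

(**C**.1) $\mathbb E[\Delta_x\Delta_y\ell(\varepsilon)]^2\le C\omega(x,y)$ for $|x|,|y|\le2$.

(**C**.2) $\int_{-\pi}^{\pi}(\Delta_x\Delta_y\ell)^2\ge c\,\omega(x,y)$ for all sufficiently small $x,y>0$.

Assumption B allows polynomial tails. Assumption C says that the score has $L_2$-smoothness $\nu-1$. Mixed differences enter because a nuisance error $\vartheta$ perturbs the log-odds of "after" against "before" by a mixed difference with steps $\delta$ and $\vartheta$. The function $\omega$ is symmetric and nondecreasing in $|x|$ and $|y|$, and
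$$\omega(x,\lambda y)\le\lambda^2\omega(x,y)\qquad(\lambda\ge1).\tag{3.1}$$

Define
$$\Psi_n(x)=\Phi\Big(\frac{D-x}{\sqrt{2D}}\Big),\qquad L_n=n\,\omega\big(\sqrt{D/n},\,r_n\big).$$
All statements about risks are uniform in $\Gamma\in[D/2,2D]$.

**Theorem 3.1.** *Suppose that Assumptions A and B hold.*

(i) *We have $\mathcal R^{\rm or}(\Gamma)=\Psi_n(\Gamma)+o(1)$, uniformly over densities for which $\mathbb E\varepsilon^2$ and $\mathbb EG(\varepsilon)^3$ are bounded.*

(ii) *If Assumption C also holds, there are $c,C>0$ such that, for every fixed $M\ge1$,*
$$\Psi_n(\Gamma-cL_n)-o(1)\ \le\ \mathcal R^{\rm fe}(\Gamma)\ \le\ \Psi_n(\Gamma-ML_n)+C/M+o(1).\tag{3.2}$$
*The test (2.2) with $\mathcal L=\{\ell\}$ satisfies the upper bound.*

Part (i) is the counterpart, in this model, of the boundary behaviour found in [10, 15, 18]. The main result is part (ii).

**Corollary 3.2.** *Under Assumptions A–C, let $\mathrm{Gap}_n=\sup_\Gamma\{\mathcal R^{\rm fe}(\Gamma)-\mathcal R^{\rm or}(\Gamma)\}$. Then $\mathrm{Gap}_n\to0$ if and only if*
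$$\frac{L_n}{\sqrt D}=\min\big\{r_n^{2\nu-2}\sqrt D,\ \sqrt n\,r_n^2(D/n)^{\nu-3/2}\big\}\to0.\tag{3.3}$$
*If this quantity tends to infinity, then $\mathrm{Gap}_n\to1$. Moreover, $\mathrm{Gap}_n\to0$ for all dimensions allowed by Assumption A if and only if*
$$a\ge\tfrac14\quad\text{when }\nu>\tfrac32,\qquad\qquad a>\tfrac1{4\nu-2}\quad\text{when }\nu\le\tfrac32 .$$

*Proof.* The maximum of $\Psi_n(\Gamma-x)-\Psi_n(\Gamma)$ is $2\Phi(x/\sqrt{8D})-1$, attained at $\Gamma=D+x/2$. Since $L_n=o(D)$, the first two claims follow from Theorem 3.1, on letting $M\to\infty$ after $n\to\infty$.

For $\nu\le3/2$, the first term in (3.3) increases with $D$ and the second does not. Their minimum is largest at $D=nr_n^2$, where it equals $\sqrt n\,r_n^{2\nu-1}$. For $\nu>3/2$, the second term tends to zero if $a\ge1/4$. If $a<1/4$, both terms diverge for $D\sim n/\log n$. □

**Remark 3.3.** The lower bound passes to every model containing (2.1). The analysis of the test also extends. It uses independence among the covariates only to bound the error of $\widehat\gamma$. The upper bound in (3.2) therefore holds for any i.i.d. design with $X_{ij}=\pm1$ and any time-invariant nuisance, given a suitable cross-fitted estimator. That estimator must be symmetric in its training data, have absolute error at most 2, and have mean squared error $O(r_n^2)$ for every split.

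We next let the error law be unknown. For $\mu\in(1,2]$, let $\mathcal F^\mu$ contain the symmetric densities for which $z\mapsto\log f(z)+z^2/2$ has $C^\mu(\mathbb R)$-norm at most $B$. Here $B$ is a fixed, sufficiently large constant. The scores of these densities have Hölder smoothness $\mu-1$.

**Theorem 3.4.** *Suppose that Assumption A holds.*

(i) *Let $f$ satisfy Assumptions B and C. Suppose that $\ell'$ has bounded variation on $\mathbb R$, or that $f\in\mathcal F^\mu$ with $\mu>3/2$. Then the test (2.2) with $\mathcal L=\mathcal L_n$, which does not depend on $f$, satisfies the upper bound in (3.2).*

(ii) *If $\mu>3/2$, then $\mathcal R(\Gamma;\{0\},\mathcal F^\mu)=\Psi_n(\Gamma)+o(1)$.*

(iii) *Let $h=n^{-1/(2\mu+1)}$. If $D=o(nh^2)$, then*
$$\mathcal R(\Gamma;\{0\},\mathcal F^\mu)\ge\Psi_n\big(\Gamma-cDh^{2\mu-2}\big)-o(1).$$

**Corollary 3.5.** *Under Assumption A, let $1<\mu<3/2$ and $D\sim n^\kappa$, with $\kappa$ in the nonempty interval*
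$$\frac{4\mu-4}{2\mu+1}<\kappa<\frac{2\mu-1}{2\mu+1}.$$
*There is a sequence $\Gamma_n$ for which $\sup_{f\in\mathcal F^\mu}\mathcal R^{\rm or}(\Gamma_n)\to0$ and $\mathcal R(\Gamma_n;\{0\},\mathcal F^\mu)\to1$.*

*Proof.* The two inequalities give $Dh^{2\mu-2}/\sqrt D\to\infty$ and $D=o(nh^2)$. Apply Theorems 3.1(i) and 3.4(iii) at $\Gamma_n=D+cDh^{2\mu-2}/2$. □

## 4 Examples

### 4.1 Gaussian, logistic and Student errors

Take any of these laws, with more than two degrees of freedom in the Student case. Assumption B holds, and $\ell''$ is bounded and continuous with $\ell''(0)\ne0$. The identity
$$\Delta_x\Delta_y\ell(z)=\int_0^x\!\!\int_0^y\ell''(z+s+s')\,ds'\,ds$$
gives Assumption C with $\nu=2$. The oracle risk is therefore attainable exactly when $r_n^2\sqrt{\log d}\to0$. In the range $\log d=O(n^{1/7})$ considered in [3], the rate $r_n=o(n^{-1/28})$ is enough.

### 4.2 Laplace errors

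For $\ell(z)=-|z|-\log2$, the graph of $|\Delta_x\Delta_y\ell|$ is a trapezoid of height $2(|x|\wedge|y|)$ and base $|x|+|y|$. Hence $\nu=3/2$, and the criterion is
$$r_n\sqrt{\log d}\ \wedge\ \sqrt n\,r_n^2\to0.$$
For $\log d\ge\sqrt n$, this is equivalent to the condition $\sqrt n\,r_n^2\to0$ of [3].

The standard Gaussian density lies in $\mathcal F^2$, and the other scores above have bounded variation. Theorem 3.4(i) therefore covers all four families with one test.

### 4.3 Failure under the standard assumptions

For $1<\nu<2$, let
$$f(z)\propto\exp\Big\{-\frac{z^2}2+\sum_{k\ge0}2^{-k\nu}\cos(2^kz)\Big\}.$$
This density is positive, symmetric and sub-Gaussian, with a bounded continuous derivative. It satisfies Assumption B. Parseval's identity gives
$$\int_{-\pi}^\pi(\Delta_x\Delta_y\ell)^2=2\pi x^2y^2+16\pi\sum_{k\ge0}4^{-k\nu}\sin^2(2^{k-1}x)\sin^2(2^{k-1}y).$$

Let $0<|x|\le|y|\le2$. Bound the terms with $2^k|y|\le1$ by $Cx^2y^22^{k(4-2\nu)}$, and the others by $Cx^22^{k(2-2\nu)}$. The total is $O(x^2|y|^{2\nu-2})$. Since $\Delta_x\Delta_y\ell$ is periodic and $f$ has Gaussian tails, (C.1) follows. The single term with $2^k|y|\in(1/2,1]$ gives (C.2).

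Now choose $\nu=21/20$, $\alpha=2$ and $D\sim n^{1/8}$. Then $r_n=n^{-2/5}$, and the model meets Assumptions A–F of [3] with $s_0=1$. However,
$$L_n/\sqrt D\asymp n^{1/16-1/25}\to\infty.$$
At a suitable signal level, the oracle's two error probabilities tend to zero, while their worst-case sum is at least $1-o(1)$ for every feasible test. This holds even when $f$ is known. Thus the equivalence asserted in [3] for prescribed scores cannot be upgraded, under the same assumptions, to equivalence with the best oracle.

## 5 Conclusion

In model (2.1), a nuisance costs information of order $L_n$, and the oracle risk is attainable exactly when $L_n=o(\sqrt{\log d})$. Since $L_n=o(\log d)$, the leading constant of the detection boundary is unchanged. The limiting power at a given signal level can nevertheless be lost entirely.

We have not found the constant in front of $L_n$, treated several active coordinates, or settled the endpoint $\mu=3/2$. The scan over $\mathcal L_n$ establishes attainability, and we make no claim about its computational efficiency.

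## Appendix A The oracle statistic

At the true parameter, put
$$V_i^0=b_{A_i}+X_{ij}\varepsilon_i,\qquad u(v)=\ell(v-b_2)-\ell(v-b_1),\qquad T^0=\sum_i\iota_{A_i}(u(V_i^0)).$$
By symmetry, $X_{ij}\varepsilon_i$ has density $f$ and is independent of the covariates. Also $\iota_k(u(v))=\log\{f_k(v)/g(v)\}$, so $\mathbb ET^0=S$.

**Lemma A.1.** *Under Assumptions A and B, $J_t(\delta)$ is continuous in $\delta$, $J_t(\delta)\asymp\delta^2$, and $\operatorname{Var}T^0\le CS$. If $x_n=o(D)$, then uniformly over $S\in[D/2,4D]$,*
$$\mathbb P(T^0\le D+x_n)=\Psi_n(S-x_n)+o(1).$$
*The bounds depend on $f$ only through upper bounds on $\mathbb E\varepsilon^2$ and $\mathbb EG(\varepsilon)^3$.*

*Proof.* We have $|\iota_k(u)|\le|u|$ and $|u(b_k+z)|\le|\delta|G(z)$. Dominated convergence gives continuity, and the second and third absolute moments of each summand are $O(\delta^2)$ and $O(|\delta|^3)$. For all real $u$,
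$$\sum_kq_k\iota_k=\tfrac12\pi_1\pi_2u^2+O(|u|^3),\qquad\sum_kq_k\iota_k^2=\pi_1\pi_2u^2+O(|u|^3).$$
These follow from Taylor's formula for $|u|\le1$, and from $|\iota_k|\le|u|$ otherwise. Integrating against $g$ shows that $J_t(\delta)\le C\delta^2$ and that the second moments of the summands add up to $2S+O(n|\delta|^3)$.

The inequality $\mathrm{KL}\ge2H^2$ and the triangle inequality give $J_t(\delta)\ge q_0H^2(f_1,f_2)$. By Cauchy–Schwarz,
$$|\delta|=\Big|\int z\,(f_2-f_1)(z)\,dz\Big|\le CH(f_1,f_2).$$
Hence $J_t(\delta)\ge c\delta^2$ and $\operatorname{Var}T^0\le CS$.

The mean of each summand lies in $[0,J_t(\delta)/q_0]$, so $\operatorname{Var}T^0=2S(1+O(|\delta|))$. For $S\le4D$ we have $\delta\to0$, and the Berry–Esseen theorem yields
$$\mathbb P(T^0\le D+x_n)=\Phi\big((D+x_n-S)/\sqrt{2S}\big)+o(1).$$
Finally, $\sqrt{2S}$ may be replaced by $\sqrt{2D}$. Along any subsequence on which $S/D$ converges, either the limit is one or both arguments diverge with the same sign. □

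Shifting the argument of $\Psi_n$ by $o(\sqrt D)$, and in particular by $O(\log n)$, changes its value by $o(1)$. We use this without further comment.

## Appendix B Proofs of the lower bounds

### Appendix B.1 Two lemmas

Let $(\gamma_\xi,f_\xi)$, $\xi\in\{\pm1\}^K$, be members of $\mathcal G\times\mathcal F$. Suppose that $\rho\in(0,1]$ satisfies $nJ_{1/2}(2\rho)=\Gamma$ for every $f_\xi$. Draw $\xi$ and $W\in\{\pm1\}^n$ uniformly and independently, and generate
$$Y_i=\rho W_i+\gamma_\xi(U_i)+\varepsilon_i,\qquad\varepsilon_i\sim f_\xi.$$
Write $O=(U_i,Y_i)_{i\le n}$, and let $p$ denote densities in this auxiliary model. Set $\Lambda(w)=p(O\mid w)/p(O)$. Bayes' rule gives
$$\log\Lambda(W)=T^*-Z,\qquad T^*=\log\frac{p(O\mid W,\xi)}{p(O\mid\xi)},\qquad Z=\log\frac{p(\xi\mid O,W)}{p(\xi\mid O)}.$$
Given $\xi$, symmetry shows that $T^*$ has the law of $T^0$ for $f=f_\xi$, $t=1/2$ and $\delta=2\rho$. Thus $Z$ is the information lost by not knowing $\xi$.

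The first lemma uses the truncation argument of channel resolvability [8, 9].

**Lemma B.1.** $\mathcal R(\Gamma;\mathcal G,\mathcal F)\ge\mathbb P(T^*-Z\le D-\log n)-2n^{-1/2}$.

*Proof.* For $\sigma\in\{\pm1\}^n$, let $P_\sigma$ be the law of the data when the coefficient of $X_{ij}$ is $\rho\sigma_i$, averaged over uniform $j$ and $\xi$. A constant $\sigma$ gives a mixture of nulls. A vector $\sigma'$ that changes sign after $n/2$ gives a mixture of alternatives with $S=\Gamma$.

Let $Q$ be the law under which $O$ has density $p(O)$ and the design matrix is independent of $O$. Then
$$\frac{dP_\sigma}{dQ}=\frac1d\sum_{j=1}^d\Lambda\big((\sigma_iX_{ij})_{i\le n}\big).$$
Let $M_\sigma$ be this average with $\Lambda$ replaced by $\Lambda\,\mathbb I\{\Lambda\le d/n\}$. Under $Q$ and given $O$, its terms are i.i.d., and the untruncated terms have mean one. So $M_\sigma$ has conditional variance at most $1/n$. Its conditional mean $\overline M(O)$ does not depend on $\sigma$.

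The two mixture error probabilities of any test therefore add up to at least
$$\mathbb E_Q(M_\sigma\wedge M_{\sigma'})\ge\mathbb E_Q\overline M-2n^{-1/2}.$$
A change of measure gives $\mathbb E_Q\overline M=\mathbb P\{\Lambda(W)\le d/n\}$. □

The second lemma bounds the loss caused by one hidden sign.

**Lemma B.2.** *Let $\xi$ be a uniform sign. Given $\xi=\pm1$, let the pairs $(W_i,Y_i)$, $i\le N$, be independent. Suppose that $Y_i$ has density $p_i^\pm$, and that $W_i$ given $Y_i=y$ has a positive law $P_i^\pm(y)$ on $\{\pm1\}$. Let $0\le e_i(y)\le H^2(P_i^+(y),P_i^-(y))$. If*
$$\sum_iH^2(p_i^+,p_i^-)\le\tfrac18\qquad\text{and}\qquad\sum_i\sup_ye_i(y)\le1,$$
*then*
$$\mathbb E\Big[\Big\{\frac{p(\xi\mid Y)}{p(\xi\mid Y,W)}\Big\}^{1/2}\Big]\le\exp\Big\{-\frac1{16}\sum_i\int e_i\,(p_i^+\wedge p_i^-)\Big\}.$$

*Proof.* Call the left side $\mathcal A$. Write $p^\pm$ and $P^\pm(y)$ for the products over $i$, and $P(y)$ for the law of $W$ given $Y=y$. The ratio in $\mathcal A$ equals $p(W\mid Y)/p(W\mid Y,\xi)$. By this and the triangle inequality,
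$$1-\mathcal A=\frac12\sum_\pm\int p^\pm H^2(P^\pm,P)\ge\frac14\int(p^+\wedge p^-)\,H^2(P^+,P^-).$$
Hellinger affinities multiply, so
$$H^2(P^+(y),P^-(y))\ge1-e^{-\sum_ie_i(y_i)}\ge\tfrac12\sum_ie_i(y_i).$$
Next, $p^+\wedge p^-\ge(p_i^+\wedge p_i^-)(p_{-i}^+\wedge p_{-i}^-)$, where the subscript $-i$ omits coordinate $i$. The last factor has integral at least $1-\sqrt2H(p_{-i}^+,p_{-i}^-)\ge1/2$. Thus $1-\mathcal A\ge\frac1{16}\sum_i\int e_i(p_i^+\wedge p_i^-)$, which implies the claim. □

We combine the lemmas as follows. Suppose that $L=o(D)$ and that, for some conditioning variable $\mathcal C$,
$$\mathbb E(e^{-Z/2}\mid\mathcal C)\le e^{-L}\quad\text{with probability tending to one}.\tag{B.1}$$
Markov's inequality gives $Z\ge2L-2\log n$ with probability tending to one. Lemmas A.1 and B.1 then yield
$$\mathcal R(\Gamma;\mathcal G,\mathcal F)\ge\mathbb P(T^*\le D+2L-3\log n)-o(1)=\Psi_n(\Gamma-2L)-o(1).\tag{B.2}$$

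### Appendix B.2 Lower bounds in Theorem 3.1

Take $f_\xi=f$. By Lemma A.1, a suitable $\rho\asymp\sqrt{D/n}$ exists. The choice $\gamma_\xi=0$ gives $Z=0$ and proves the lower bound in (i).

For (ii), fix a smooth function $0\le\varphi\le1$, supported in $(0,1)$ and equal to one on $[1/4,3/4]$. With $K=\lceil n^{1/(2\alpha+1)}\rceil$, put
$$\gamma_\xi(x)=\tau\sum_{k=1}^K\xi_k\varphi(Kx-k+1),\qquad\tau=c_0K^{-\alpha}\asymp r_n.$$
For small $c_0$, these functions belong to $\mathcal H^\alpha$. Note that $n\tau^2/K\le c_0^2$.

Condition on $\mathcal C=(U_i)_{i\le n}$, and group the observations by the interval of length $1/K$ containing $U_i$. The groups, each with its sign $\xi_k$, are independent. Hence $\mathbb E(e^{-Z/2}\mid\mathcal C)$ is a product of $K$ expectations of the form in Lemma B.2. By binomial tail bounds, with probability tending to one every group has at most $2n/K$ members, and at least $n/3$ of the $U_i$ lie in the middle half of their interval.

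The densities $p_i^\pm$ are translates of $\{f(\cdot-\rho)+f(\cdot+\rho)\}/2$ and lie at most $2\tau$ apart. Convexity of $H^2$ and the bound $H^2(f,f(\cdot-s))\le Is^2/8$ give $H^2(p_i^+,p_i^-)\le I\tau^2/2$.

If $U_i$ lies in a middle half, the two conditional log-odds of $W_i$ are
$$\ell(y\mp\tau-\rho)-\ell(y\mp\tau+\rho).$$
They differ by $\Delta_{2\rho}\Delta_{2\tau}\ell(z)$, where $z=y-\tau-\rho$. For $|z|\le\pi$ and large $n$, both lie in $[-1,1]$. On that range, Hellinger distance is comparable to the difference of log-odds. We may therefore take
$$e_i(y)=c_1\{\Delta_{2\rho}\Delta_{2\tau}\ell(z)\}^2\,\mathbb I\{|z|\le\pi\}$$
for these observations, with an absolute constant $c_1$, and $e_i=0$ for the others.

Since $\ell$ is locally Lipschitz, $e_i\le C\tau^2$. Both hypotheses of Lemma B.2 thus hold in every group if $c_0$ is small. The densities $p_i^\pm$ are bounded below on $|z|\le\pi$. By (C.2) and (3.1),
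$$\sum_{i=1}^n\int e_i\,(p_i^+\wedge p_i^-)\ge cn\,\omega(2\rho,2\tau)\ge cL_n.$$
So (B.1) holds with $L=cL_n$, and (B.2) completes the proof. □

### Appendix B.3 Proof of Theorem 3.4(iii)

Take $\gamma_\xi=0$. Fix a smooth positive symmetric density $f_0$ that is constant on $[-2,2]$ and proportional to $e^{-y^2/2}$ for $|y|\ge3$. Fix also a smooth odd function $\varphi\ne0$ supported in $[-1/4,1/4]$. With $K=\lfloor1/h\rfloor$, define
$$f_\xi(y)=f_0(y)+c_0h^\mu\sum_{k=1}^K\xi_k\varphi(|y|/h-k).$$
These densities lie in $\mathcal F^\mu$ for small $c_0$ and large $B$, and Lemma A.1 applies to them uniformly.

Let $I_k=\{y:\big||y|-kh\big|<h/2\}$. If $\rho<h/4$, the $k$th perturbation stays inside $I_k$ after a shift by $\pm\rho$. The quantity $J_{1/2}(2\rho)$ is the integral of a symmetric function of $f_\xi(y-\rho)$ and $f_\xi(y+\rho)$. Reflecting each component of $I_k$ about its centre exchanges these arguments and reverses $\xi_k$. Hence $J_{1/2}(2\rho)$ does not depend on $\xi$, and there is a common $\rho\asymp\sqrt{D/n}=o(h)$ with $nJ_{1/2}(2\rho)=\Gamma$.

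Let $\mathcal C$ record which set $I_k$, if any, contains each $Y_i$. Since $\int\varphi=0$,
$$\mathbb P(Y_i\in I_k\mid W_i,\xi)=2hf_0(0),$$
so $\mathcal C$ is independent of $\xi$. Given $\mathcal C$, the law of the pairs $(W_i,Y_i)$ with $Y_i\in I_k$ depends only on $\xi_k$. The law of the remaining pairs does not depend on $\xi$. Therefore $\mathbb E(e^{-Z/2}\mid\mathcal C)$ again factorizes. With probability tending to one, each $I_k$ contains at most $nh$ observations and their union contains at least $cn$.

Within $I_k$, we have $p_i^\pm=(1+O(c_0h^\mu))/(2h)$, so $H^2(p_i^+,p_i^-)\le Cc_0^2h^{2\mu}$. The two conditional log-odds $\log\{f_\xi(y-\rho)/f_\xi(y+\rho)\}$, for $\xi_k=\pm1$, have opposite signs. Each has size $\asymp c_0h^\mu|\chi_k(y)|$, where
$$\chi_k(y)=\varphi(|y-\rho|/h-k)-\varphi(|y+\rho|/h-k).$$
We may thus take $e_i=c_1c_0^2h^{2\mu}\chi_k^2$ for a small constant $c_1$. Since $nh^{2\mu+1}=1$, Lemma B.2 applies when $c_0$ is small.

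The average of $\chi_k^2$ over $I_k$ is asymptotic to $4(\rho/h)^2\int(\varphi')^2$. Hence (B.1) holds with $L=cn\rho^2h^{2\mu-2}\asymp Dh^{2\mu-2}$, and (B.2) gives the result. □

## Appendix C Proofs of the upper bounds

**Step 1: Type I error.** Under the null, the observations are i.i.d. The split is uniformly random and the nuisance estimator is symmetric in its training data, so $(V_{ij})_{i\le n}$ is exchangeable.

Fix $(\theta,\widetilde\ell)$, and let $u_i$ be the argument of $\iota_{A_i}$ in $T(\theta,\widetilde\ell)$. The products $\prod_iq_{k_i}(u_i)$ sum to one over all label vectors $(k_i)\in\{1,2\}^n$. The $\binom nl$ vectors with $l$ labels equal to 1 give equal expectations. Consequently,
$$\mathbb Ee^{T(\theta,\widetilde\ell)}\le\Big\{\binom nlt^l(1-t)^{n-l}\Big\}^{-1}\le n+1,$$
because $l$ is a mode of the binomial law with parameters $n$ and $t$. Since $|\Theta_n|\le9dn^3$, the test has size at most $18/n$.

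**Step 2: The nuisance error.** Under either hypothesis, $\mathbb E(Y_i\mid U_i)=\gamma(U_i)$ and $\mathbb E(Y_i^2\mid U_i)\le C$. Given the split, each of the $O(K)$ estimated coefficients is therefore unbiased with variance $O(1/n)$. The squared approximation error is $O(K^{-2\alpha})$, and clipping does not increase the error. For every split, $\vartheta_i=X_{ij}(\gamma(U_i)-\widehat\gamma_i)$ thus satisfies
$$|\vartheta_i|\le2,\qquad\mathbb E\vartheta_i^2\le Cr_n^2.$$
Moreover, $V_{ij}=V_i^0+\vartheta_i$, and the two terms are independent.

**Step 3: The score error.** We claim that some $\widetilde\ell\in\mathcal L$ satisfies
$$\epsilon_n^2:=\sup_{|s|\le4}\mathbb E(\widetilde\ell'-\ell')^2(\varepsilon+s)=o(D^{-1/2}).$$
This is trivial for $\mathcal L=\{\ell\}$, so consider $\mathcal L_n$.

If $\ell'$ has bounded variation, then $\ell'$ and $f$ are bounded. Some step function with at most $m-2$ jumps is within $O(1/m)$ of $\ell'$ almost everywhere. Set it to zero outside $[-n,n]$, and round its jump points and values. This gives $\epsilon_n^2=O(m^{-2}+m/n)=o(D^{-1/2})$.

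If $f\in\mathcal F^\mu$ with $\mu>3/2$, approximate $\ell'$ by steps of length $O(m^{-1}\log n)$ on $[-\lceil\log n\rceil,\lceil\log n\rceil]$, and by zero outside. The Gaussian tails and the rounding are negligible. Uniformly over the class,
$$\epsilon_n^2=O\big((m^{-1}\log n)^{2\mu-2}\big)=o(D^{-1/2}).$$

**Step 4: Comparison with the oracle statistic.** Fix an alternative with $S\ge D/2$. Round $b_k$ to the nearest grid value $b_k'$. Let $T$ be the statistic at $(j,l,b_1',b_2')$, with $\widetilde\ell$ from Step 3. Its $i$th argument is $u(V_i^0)+w_i$, where $w_i=w(V_i^0,\vartheta_i)$ and
$$w(v,\vartheta)=\widetilde\ell(v+\vartheta-b_2')-\widetilde\ell(v+\vartheta-b_1')-u(v).$$
Replace in turn $\widetilde\ell$ by $\ell$, then $b_k'$ by $b_k$, then $\vartheta_i$ by zero. For every split, the three differences are bounded as follows.

- The first is an integral of $\widetilde\ell'-\ell'$ over an interval of length $O(|\delta|)$. Its second moment is $O(\delta^2\epsilon_n^2)$.
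- The second is at most $2G(X_{ij}\varepsilon_i)/n$ in absolute value.
- The third equals $\Delta_{\pm\delta}\Delta_{\vartheta_i}\ell(X_{ij}\varepsilon_i)$ up to sign. By (C.1) and (3.1), its second moment is at most $C\omega(\delta,r_n)\,\mathbb E(1+\vartheta_i^2/r_n^2)$.

Hence $\mathbb Ew_i^2\le\overline w:=C\{\omega(\delta,r_n)+\delta^2\epsilon_n^2+n^{-2}\}$. Since $\iota_k'=\mathbb I\{k=2\}-q_2$ and $|\iota_k''|\le1/4$,
$$\Big|T-T^0-\sum_iR_i\Big|\le\frac18\sum_iw_i^2,\qquad R_i=\big\{\mathbb I\{A_i=2\}-q_2(u(V_i^0))\big\}w_i.$$

Condition on the split and on the data in one half. The $R_i$ in the other half are then independent, with mean $\zeta_k$ when $A_i=k$. Neither the function $w$ nor the law of $\vartheta_i$ depends on the label. Also $\pi_1f_1\,q_2(u)=\pi_2f_2\,q_1(u)$ pointwise. It follows that
$$\pi_1\zeta_1+\pi_2\zeta_2=0.$$
If this half contains $N_1$ indices with label 1, the conditional mean of its sum is $(N_1-\pi_1n/2)(\zeta_1-\zeta_2)$. The hypergeometric variable $N_1$ has mean $\pi_1n/2$ and variance at most $n$, and $\mathbb E\zeta_k^2\le\overline w$. By Cauchy–Schwarz, this conditional mean has expected absolute value $O(\sqrt{n\overline w})$. The centred sum has second moment at most $n\overline w$.

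Adding the two halves and using $\sqrt x\le1+x$, we obtain
$$\mathbb E|T-T^0|\le C\{n\,\omega(\delta,r_n)+S\epsilon_n^2+1\}.\tag{C-1}$$

**Step 5: Type II error.** Suppose first that $S>4D$. Since $\omega(\delta,r_n)\le\delta^2r_n^{2\nu-2}$, the right side of (C-1) is $o(S)$. The threshold in (2.2) is eventually below $S/2$, and $\operatorname{Var}T^0\le CS$. The probability of acceptance therefore tends to zero uniformly.

If $\Gamma\le S\le4D$, the right side of (C-1) is at most $C\{L_n+o(\sqrt D)\}$, and the threshold is $D+o(\sqrt D)$. By Markov's inequality and Lemma A.1, the probability of acceptance is at most
$$\mathbb P\{T^0\le D+ML_n+o(\sqrt D)\}+C/M\le\Psi_n(\Gamma-ML_n)+C/M+o(1).$$
Together with Step 1, this proves the upper bound in Theorem 3.1(ii), as well as Theorem 3.4(i).

When $\gamma=0$ is known, use $\widehat\gamma_i=0$. The term $\omega(\delta,r_n)$ disappears, and Assumption C is not needed. Letting $M\to\infty$ after $n\to\infty$ gives the upper bounds in Theorems 3.1(i) and 3.4(ii). Their uniformity follows from Lemma A.1 and Step 3. The lower bound in Theorem 3.4(ii) follows by applying Theorem 3.1(i) to any one member of $\mathcal F^\mu$. □
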